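\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\mathcal{L}}

\title{Remote Estimation of Isotropic Gaussian Sources with an Energy Harvesting Sensor and a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy harvesting sensor observes an $n$-dimensional isotropic Gauss--Markov source and reports to a remote estimator in real time. A transmission uses one unit of energy, and silence is free. Jointly optimal strategies are known when a transmission delivers the source state exactly. We study the problem in which it delivers one of $M$ symbols, so that scheduling, quantization and signaling through timing must be designed together. We compare this problem with a centralized one in which silence multiplies the estimation error by $\kappa_0$ and a transmission multiplies it by $\kappa_1$. The centralized cost is a lower bound, for every horizon and battery size, whenever the Kraft-type inequality $\kappa_0^n+M\kappa_1^n\le1$ holds. We then characterize the optimal long-run mean-square error when the source is stable or a random walk and the harvest is i.i.d.\ with mean $p\le1/2$ and second moment at most $2p$. For large $b=\ln(M/p)$, it equals the value of the centralized problem with factors $1$ and $e^{-b/n}$, up to a relative error $O(\ln b/b)$. The implied constant is independent of the dimension, the battery size and all other parameters. For a random walk with unit noise variance, as $p\to0$ and the battery size grows, the optimal error is asymptotic to $\frac{n^2}{2(n+2)p}\coth(b/n)$, uniformly in $n$ and $M$.
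\end{abstract}

\section{Introduction}
A sensor that runs on harvested energy can afford to transmit only occasionally. To keep a remote estimator informed, it must weigh the present error against the energy that it may need later. Nayyar, Ba\c{s}ar, Teneketzis and Veeravalli \cite{NBTV} solved this problem for multi-dimensional isotropic Gaussian sources, building on the majorization arguments of \cite{HMY} and \cite{LM}. In their solution the estimator propagates the last sample, and the sensor transmits when the error crosses a threshold that depends on the battery level.

In that model, one unit of energy buys the exact value of a vector in $\R^n$, however large $n$ may be. The solution depends on this, since each transmission removes all of the estimator's uncertainty. In this paper a transmission carries one of $M$ symbols. The case $M=1$ is a pulse with no content. The problem becomes one of zero-delay coding over an energy harvesting channel, and we ask how much accuracy a unit of energy can buy.

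The answer is a contraction factor. If energy arrives at rate $p$, then a transmission, together with its timing, is worth multiplying the error by $(p/M)^{1/n}$. We make this precise in three results.
\begin{enumerate}
\item If $\kappa_0^n+M\kappa_1^n\le1$, no pair of strategies outperforms a single controller whose silences and transmissions multiply the error by $\kappa_0$ and $\kappa_1$ (Theorem~\ref{thm:kraft}). This bound is not asymptotic, and it covers unstable sources and communication costs.
\item Consider a stable source or a random walk, with no communication cost, and an i.i.d.\ harvest with mean $p\le1/2$ and second moment at most $2p$. For large $b=\ln(M/p)$, the optimal long-run distortion is within a factor $1+O(\ln b/b)$ of that of the controller with factors $1$ and $(p/M)^{1/n}$ (Theorem~\ref{thm:main}). The implied constant is absolute. The controller's problem has only two state variables, the norm of the error and the battery level.
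\item In the same setting, for a random walk with scarce energy and a large battery, the distortion is asymptotic to $\frac{n^2}{2(n+2)p}\coth(b/n)$, uniformly in $n$ and $M$ (Theorem~\ref{thm:coth}).
\end{enumerate}

Event-triggered estimation with exact samples has been studied for diffusions in \cite{RMB}, \cite{NB}, \cite{SPU}, and for several i.i.d.\ sources with a common battery in \cite{VGNM}. For finite alphabets, the closest result is due to Guo and Kostina \cite{GK}. For a scalar Wiener process in continuous time, under an average rate constraint, they show that one bit at each threshold crossing is optimal. Their code is lossless because the error at a crossing takes only two values. This is no longer so in higher dimensions, or after the sensor has had to wait for energy. Their informational bound for periodic sampling is also where a factor of the form $\coth$ appears in that setting.

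Free symbols and timing have been used for stabilization in \cite{PHL} and \cite{KTCF}, and the capacity of a noiseless energy harvesting channel is studied in \cite{TOYU}. Lower bounds on distortion follow from sequential rate-distortion theory \cite{TSM}, \cite{KH}, which is applied to event-based coding of vector sources in \cite{COT}. Those bounds depend on an average information rate and do not account for the information arriving in rare packets. They can be loose by an unbounded factor here (see Section~\ref{sec:special}). We know of no earlier matching bounds in the range where both the rarity and the size of the packets affect the leading term.

The difficulty lies in signaling. With exact samples, the conclusion of \cite{NBTV} is that the estimator gains nothing by interpreting the sensor's timing. With a finite alphabet, timing may carry most of the information, and for $M=1$ it carries all of it. The estimator's belief is never reset, the meaning of a symbol may depend on the whole history, and the estimator cannot tell a deliberate silence from an empty battery. A lower bound has to cover all such conventions.

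\subsection{Notation}
The Euclidean norm is $|\cdot|$, Lebesgue measure is $\Leb$, and $x^+=\max\{x,0\}$. We write $X_{1:t}$ for $(X_1,\dots,X_t)$. A function on $\R^n$ is \emph{radially non-decreasing} if it is a non-decreasing function of the norm. The letter $C$ denotes a positive absolute constant that may change between occurrences. The positive constants $b_0,\eta_0,\epsilon_0$ are also absolute.

\subsection{Organization}
Section~\ref{sec:PF} formulates the problem, and Section~\ref{sec:prelim} introduces the centralized problem. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:main} characterizes the optimal distortion, and Section~\ref{sec:special} evaluates it in special cases. Section~\ref{sec:conc} concludes. The remaining proofs are in Appendices~\ref{app:known} to~\ref{app:coth}.

\section{Problem Formulation}\label{sec:PF}
\subsection{The System Model}
The source takes values in $\R^n$ and evolves as
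\[
X_0=0,\qquad X_t=\lambda AX_{t-1}+Z_t,
\]
where $\lambda>0$, $A$ is orthogonal, and the $Z_t$ are independent standard Gaussian vectors. The battery has capacity $B\in\{1,2,\dots,\infty\}$ and a given finite initial level $E_1$. The harvests $N_t$ are i.i.d.\ non-negative integers, independent of the source.

In slot $t$ the sensor selects $Y_t\in\{0,1,\dots,M\}$, where $0$ stands for silence, and the estimator receives $Y_t$ without error. Let $U_t=1$ if $Y_t\neq0$, and $U_t=0$ otherwise. The energy constraint is
\begin{equation}\label{eq:energy}
U_t\le E_t,\qquad E_{t+1}=\min\{E_t+N_t-U_t,B\}.
\end{equation}
This is the Gaussian model of \cite{NBTV}, with unit variances and a finite alphabet.

\subsection{Decision Strategies}
The sensor and the estimator use measurable rules
\[
Y_t=f_t(X_{1:t},E_{1:t},N_{1:t-1},Y_{1:t-1}),\qquad \hat X_t=g_t(Y_{1:t}).
\]

\subsection{The Optimization Problem}
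\begin{problem}\label{prob:main}
Given a horizon $T$ and a communication cost $c\ge0$, find
\[
J_T=\inf_{f,g}\ \E\sum_{t=1}^T\bigl(cU_t+|X_t-\hat X_t|^2\bigr).
\]
For $c=0$, the optimal long-run distortion is $D=\limsup_{T\to\infty}J_T/T$.
\end{problem}

\begin{remark}\label{rem:seed}
The value $J_T$ is unchanged if the rules may depend on a shared random seed, independent of the source and the harvest, because some value of the seed does at least as well as the average. We use such a seed in our construction.
\end{remark}

\textbf{Discussion of Our Approach:} The use of rearrangements comes from \cite{HMY}, \cite{LM} and \cite{NBTV}, where the estimator's beliefs are compared by majorization. We fix the estimator and compare the sensor's cost-to-go functions instead. A choice among symbols is then a minimum of functions, which leads to a Kraft inequality. For the upper bound, the sensor simulates the centralized controller, and stops the simulation whenever it has to wait for a suitable codeword. A fourth-moment identity bounds the effect of these interruptions for every policy of the controller. We therefore need no structural information about its optimal policy, and this is why our constants are absolute.

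\section{Preliminary Results}\label{sec:prelim}
\subsection{A Centralized Problem}
\begin{problem}\label{prob:central}
Let $\kappa_0,\kappa_1\in[0,1]$. A controller who knows $Z_{1:t}$ and $N_{1:t-1}$, and who may randomize, selects $U_t\in\{0,1\}$ subject to \eqref{eq:energy}. The errors before and after the decision are
\[
W_1=Z_1,\qquad V_t=\kappa_{U_t}W_t,\qquad W_{t+1}=\lambda V_t+Z_{t+1}.
\]
Find the minimum $J_T^\circ(\kappa_0,\kappa_1)$ of $\E\sum_{t=1}^T(cU_t+|V_t|^2)$. For $c=0$, let $D^\circ(\kappa_0,\kappa_1)=\limsup_TJ_T^\circ(\kappa_0,\kappa_1)/T$.
\end{problem}

In this notation, the Gaussian theorem of \cite{NBTV} says that the optimal cost with exact samples is $J_T^\circ(1,0)$.

\begin{lemma}\label{lem:dp}
Let $H_{T+1}=0$, and define
\begin{align}
G_t(v,e)&=|v|^2+\E\,H_{t+1}\bigl(\lambda v+Z_{t+1},\min\{e+N_t,B\}\bigr),\notag\\
H_t(w,e)&=\min_{u\in\{0,1\},\,u\le e}\{cu+G_t(\kappa_uw,e-u)\}.\label{eq:dp}
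\end{align}
Then $J_T^\circ(\kappa_0,\kappa_1)=\E H_1(Z_1,E_1)$, and the minimizers in \eqref{eq:dp} form an optimal policy. The functions $G_t(\cdot,e)$ and $H_t(\cdot,e)$ are radially non-decreasing. The value $J_T^\circ$ is continuous and non-decreasing in $(\kappa_0,\kappa_1)$, and non-increasing in $B$.
\end{lemma}
\begin{proof}
Problem~\ref{prob:central} is a Markov decision problem with state $(W_t,E_t)$, and \eqref{eq:dp} is its dynamic program. Radial monotonicity follows by backward induction from Anderson's inequality (Lemma~\ref{lem:anderson}). Monotonicity in the factors follows by a second induction. For a fixed policy, $V_t$ is a sum of the vectors $\lambda^{t-j}Z_j$, each multiplied by at most $T$ factors. The cost is therefore Lipschitz in $(\kappa_0,\kappa_1)$, uniformly over policies. Finally, a feasible policy remains feasible with a larger battery.
\end{proof}

\section{A Lower Bound for All Strategies}\label{sec:lower}
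\subsection{Definitions}
For a set $S$ of finite measure, $S^*$ is the open ball of the same measure centered at $0$. For integrable $\phi\ge0$, its symmetric decreasing rearrangement is $\phi^*=\int_0^\infty\mathbf 1_{\{\phi>u\}^*}\,du$.

\begin{definition}
Let $F,H:\R^n\to[0,\infty)$ be measurable, with $H$ radially non-decreasing. We write $F\succeq H$ if
\[
\int(\ell-F)^+\le\int(\ell-H)^+\qquad\text{for all }\ell\in\R .
\]
The integrals may be infinite.
\end{definition}

\subsection{Analysis}
\begin{lemma}\label{lem:order}
The relation $\succeq$ has the following properties.
\begin{enumerate}
\item[(a)] $F\succeq H$ if and only if $\int F\phi\ge\int H\phi^*$ for all integrable $\phi\ge0$. In particular, the relation is preserved by convergent sums with non-negative weights.
\item[(b)] If $F\succeq H$ and $Z$ is standard Gaussian, then $\E F(\cdot+Z)\succeq\E H(\cdot+Z)$.
\item[(c)] If $F\succeq H$, $|\det A|=1$ and $a\in\R^n$, then $F(\lambda A\cdot+\,a)\succeq H(\lambda\,\cdot)$.
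\item[(d)] Suppose that $F_y\succeq H_y$ for finitely many $y$, and that $\rho_y>0$ satisfy $\sum_y\rho_y^n\le1$. Then $\min_yF_y\succeq\min_yH_y(\rho_y\,\cdot)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F\succeq H$, let $0<\Leb(S)<\infty$, and let $\ell$ be the value of $H$ on the boundary of $S^*$. Then
\[
\int_SF\ge\ell\Leb(S)-\int(\ell-F)^+\ge\ell\Leb(S^*)-\int(\ell-H)^+=\int_{S^*}H .
\]
Integrating over the level sets of $\phi$ gives the stated inequality. Conversely, that inequality gives $\int_S(\ell-F)\le\int_{S^*}(\ell-H)\le\int(\ell-H)^+$. Now let $S$ increase to $\{F<\ell\}$.

(b) Let $\varphi$ be the density of $Z$, and let $\psi=\varphi*\phi$. For a centered ball $S_0$, the integral $\int_{S_0}\psi^*$ is the supremum of $\int_S\psi$ over sets with $\Leb(S)=\Leb(S_0)$. By Riesz's inequality (Lemma~\ref{lem:riesz}), it is at most $\int_{S_0}\varphi*\phi^*$. The total masses agree, so the inequality is reversed outside $S_0$. Integrating over the sets $\{H>\ell\}$ gives $\int H\psi^*\ge\int H(\varphi*\phi^*)$. Hence
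\[
\int(\varphi*F)\phi=\int F\psi\ge\int H\psi^*\ge\int(\varphi*H)\phi^*,
\]
and (a) applies.

(c) Both integrals in the definition are multiplied by $\lambda^{-n}$.

(d) With $H=\min_yH_y(\rho_y\,\cdot)$, we have
\[
\int(\ell-\min_yF_y)^+\le\sum_y\int(\ell-H_y)^+
=\sum_y\rho_y^n\int(\ell-H_y(\rho_yx))^+dx\le\int(\ell-H)^+ .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:kraft}
In Problem~\ref{prob:main}, for all $n,M,B,T$, all $\lambda>0$ and $c\ge0$, and every harvest distribution,
\begin{equation}\label{eq:kraft}
\kappa_0^n+M\kappa_1^n\le1\quad\Longrightarrow\quad J_T\ge J_T^\circ(\kappa_0,\kappa_1).
\end{equation}
This remains true if $A$ is any matrix with $|\det A|=1$.
\end{theorem}
\begin{proof}
By continuity we may assume that $\kappa_0,\kappa_1>0$. Fix the estimator's strategy $g$. The sensor then faces a Markov decision problem with state $(X_t,E_t,Y_{1:t-1})$. Its value functions satisfy $F_{T+1}=0$ and
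\begin{multline*}
F_t(x,e;y_{1:t-1})=\min_{y_t}\Bigl\{cu+|x-g_t(y_{1:t})|^2\\
+\E\,F_{t+1}\bigl(\lambda Ax+Z_{t+1},\min\{e-u+N_t,B\};y_{1:t}\bigr)\Bigr\},
\end{multline*}
where $u=\mathbf 1_{\{y_t\ne0\}}$ and the minimum is over symbols with $u\le e$.

We show by backward induction that $F_t(\cdot,e;y_{1:t-1})\succeq H_t(\cdot,e)$ for every $e$ and every history. This is clear at $T+1$. If it holds at $t+1$, then by parts (a)--(c) of Lemma~\ref{lem:order} the expression in braces, as a function of $x$, is $\succeq cu+G_t(\cdot,e-u)$. Part (d), with factor $\kappa_0$ for silence and $\kappa_1$ for each other symbol, gives the statement at $t$. Finally, part (a) with the Gaussian density gives $\E F_1(Z_1,E_1)\ge\E H_1(Z_1,E_1)$.
\end{proof}

The pair $(1,0)$ satisfies the condition in \eqref{eq:kraft} for every $M$, and gives the cost found in \cite{NBTV}. Other pairs grant a small benefit to silence in exchange for a limit on what a transmission can achieve.

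\section{Characterizing the Optimal Distortion}\label{sec:main}
From now on, including in the appendices, we make the following assumptions.
\begin{enumerate}
\item[(A1)] $0<\lambda\le1$, $A$ is orthogonal, $c=0$ and $E_1=0$.
\item[(A2)] $\E N_t=p\in(0,1/2]$ and $\E N_t^2\le2p$.
\end{enumerate}
Bernoulli and Poisson harvests with mean at most $1/2$ satisfy A2. We set
\[
b=\ln(M/p).
\]
Of these $b$ nats, $\ln M$ come from the symbol and $\ln(1/p)$ from its timing.

By the Cauchy--Schwarz inequality, $p':=\Prob(N_t\ge1)\ge p/2$. With factors $(1,\kappa)$, the policy $U_t=\mathbf 1_{\{N_{t-1}\ge1\}}$ is feasible and gives $\E|V_t|^2=(1-p'(1-\kappa^2))(\lambda^2\E|V_{t-1}|^2+n)$ for $t\ge2$. Thus, for $\kappa<1$,
\begin{equation}\label{eq:greedy}
D^\circ(1,\kappa)\le\frac{n}{p'(1-\kappa^2)}-n<\infty .
\end{equation}

We need three claims. The first bounds the effect of changing the factor of a transmission. The second shows that the benefit granted to silence can be taken back at little cost. The third realizes a contraction with a finite alphabet.

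\begin{claim}\label{cl:one}
If $0\le\kappa\le\kappa'<1$ and $\eta=(\kappa'-\kappa)/(1-\kappa)\le\eta_0$, then $D^\circ(1,\kappa')\le(1+C\eta)D^\circ(1,\kappa)$.
\end{claim}

\begin{claim}\label{cl:two}
If $0\le\kappa<1$, $0<\epsilon\le\epsilon_0$ and $\theta=\epsilon^2p(1-\kappa)$, then
\[
D^\circ(1,\kappa)\le(1+C\epsilon^{1/4})\,D^\circ\bigl(1-\theta,(1-\theta)\kappa\bigr).
\]
\end{claim}

\begin{claim}\label{cl:three}
If $b\ge b_0$, then $D\le(1+C/b)\,D^\circ\bigl(1,(b^9p/M)^{1/n}\bigr)$. This holds even if the estimator is restricted to the form
\begin{equation}\label{eq:est}
\hat X_t=\lambda A\hat X_{t-1}+K_{t,Y_t},\qquad \hat X_0=0,
\end{equation}
where $(K_{t,y})$ is a fixed table of vectors with $K_{t,0}=0$.
\end{claim}
\begin{proof}
See Appendices~\ref{app:one}, \ref{app:two} and~\ref{app:three}, respectively.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $b_0$ such that, under Assumptions A1 and A2, for every dimension $n$, every battery size $B\le\infty$, and every $M$ with $b=\ln(M/p)\ge b_0$,
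\[
\left|\frac{D}{D^\circ\bigl(1,(p/M)^{1/n}\bigr)}-1\right|\le C\,\frac{\ln b}{b}.
\]
The same bound holds if the estimator is restricted to the form \eqref{eq:est}.
\end{theorem}
\begin{proof}
Let $\kappa_\pm=(b^{\pm9}p/M)^{1/n}$, $\epsilon=b^{-4}$ and $\theta=\epsilon^2p(1-\kappa_-)$. For large $b$,
\[
n\theta\ge b^{-8}p(1-\kappa_-^n)\ge b^{-9}p=M\kappa_-^n .
\]
Hence $(1-\theta)^n(1+M\kappa_-^n)\le e^{-n\theta}(1+n\theta)\le1$, and Theorem~\ref{thm:kraft} applies to the pair $(1-\theta,(1-\theta)\kappa_-)$. Together with Claims~\ref{cl:two} and~\ref{cl:three}, this gives
\[
(1-C/b)\,D^\circ(1,\kappa_-)\le D\le(1+C/b)\,D^\circ(1,\kappa_+).
\]
By concavity of $1-e^{-x}$,
\[
\frac{1-\kappa_+}{1-\kappa_-}\ge\frac{b-9\ln b}{b+9\ln b},\qquad\text{so}\qquad
\frac{\kappa_+-\kappa_-}{1-\kappa_-}\le\frac{18\ln b}{b}.
\]
By Claim~\ref{cl:one}, $D^\circ(1,\kappa_+)\le(1+C\ln b/b)D^\circ(1,\kappa_-)$. By Lemma~\ref{lem:dp}, $D^\circ(1,(p/M)^{1/n})$ lies between these two values. It is finite by \eqref{eq:greedy} and positive by Lemma~\ref{lem:moments}(c).
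\end{proof}

Theorem~\ref{thm:main} applies when energy is scarce, when packets are long, or both, and it assumes no relation between $b$ and $n$. It shows that the estimator need not maintain a belief about either the source or the battery. It is nearly optimal to predict linearly during silence and to add a correction determined by the current symbol and slot.

\section{Special Cases}\label{sec:special}
\subsubsection{Random walk with a large battery}
In this case the centralized problem can be evaluated asymptotically.

\begin{theorem}\label{thm:coth}
Under Assumptions A1 and A2, let $\lambda=1$ and $b\ge b_0$, and define
\[
D^*=\frac{n^2}{2(n+2)p}\coth\Bigl(\frac1n\ln\frac Mp\Bigr).
\]
Then, with an absolute constant $C$,
\[
\left|\frac D{D^*}-1\right|\le C\Bigl(\frac{\ln b}{b}+p^{1/4}+B^{-1/2}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:coth}.
\end{proof}

The formula is a product of three factors. Periodic exact samples give $n/(2p)$. Triggering on the error contributes $n/(n+2)$, as in continuous time \cite{NB}. The finite alphabet contributes $\coth(b/n)$.

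\subsubsection{Low dimension}
Let $\lambda\le1$ and $B$ be arbitrary, with $b\ge b_0$ and $e^{-b/n}\le\eta_0$. Theorems~\ref{thm:kraft} and~\ref{thm:main} and Claim~\ref{cl:one} give
\[
D^\circ(1,0)\le D\le\bigl(1+C\ln b/b+Ce^{-b/n}\bigr)D^\circ(1,0).
\]
Thus the exact-sample model of \cite{NBTV} is accurate when $b/n\to\infty$, even for $M=1$. For a random walk with $p\to0$ and $B\to\infty$, Theorem~\ref{thm:coth} and \eqref{eq:threshold} show that this condition is also necessary.

\subsubsection{High dimension}
Let $\lambda=1$, let the harvest be Bernoulli, and let $b\to\infty$ with $b/n\to0$. Then Theorem~\ref{thm:main}, \eqref{eq:greedy} and \eqref{eq:cothlower} give $D\sim n^2/(2pb)$, uniformly in $B\ge1$. A unit battery is asymptotically as good as an unlimited one.

For comparison, the sequential rate-distortion bound for a random walk is $n/(e^{2I/n}-1)$, where $I$ is the information rate in nats per slot \cite{TSM}. The largest entropy rate allowed by the mean harvest is at least $pb$, and with this value of $I$ the bound is at most $n^2/(2pb)$. It therefore falls short of $D^*$ by a factor of at least $b/(n+2)$.

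\section{Conclusion}\label{sec:conc}
We related remote estimation with harvested energy and a finite alphabet to a centralized problem in which each action contracts the error. A Kraft inequality gives factors for which the centralized cost is a lower bound. Under Assumptions A1 and A2, the factor $(p/M)^{1/n}$ gives the optimal distortion up to a relative error $O(\ln b/b)$, uniformly in all other parameters. We have not optimized the constants, and we do not claim that this error term is sharp. For unstable sources, non-orthogonal dynamics and positive communication costs, only the lower bound is proved here.

\appendices
\section{Two Classical Inequalities}\label{app:known}
\begin{lemma}[Anderson \cite{And}]\label{lem:anderson}
If $\zeta\sim\mathcal N(0,\sigma^2I)$, then $\Prob(|y+\zeta|\le r)$ is a non-increasing function of $|y|$ for every $r$.
\end{lemma}

\begin{lemma}[Riesz {\cite[Theorem 3.7]{LL}}]\label{lem:riesz}
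For non-negative integrable functions on $\R^n$,
\[
\int\phi_1(\phi_2*\phi_3)\le\int\phi_1^*(\phi_2^**\phi_3^*).
\]
\end{lemma}

\section{Other Preliminary Lemmas}\label{app:prelim}
\subsection{Moment identities}
Fix a policy in Problem~\ref{prob:central} with $\kappa_0\ge1/2$, and let $J=\sum_{t\le T}\E|V_t|^2$ be its cost. By \eqref{eq:energy}, $\sum_{t\le T}\E U_t\le pT$. Put $k_t=\lambda\kappa_{U_t}$ for $t\le T$ and $k_{T+1}=0$. For a random sequence $\Delta$, define the seminorm
\[
\|\Delta\|=\Bigl(\sum_{t=1}^{T+1}\E\,(1-k_t^4)|\Delta_t|^4\Bigr)^{1/4},
\]
and let $Q=\|W\|^4$. We use the Gaussian identity
\begin{equation}\label{eq:four}
\E|y+Z_t|^4=|y|^4+2(n+2)|y|^2+n(n+2).
\end{equation}
Expressing a squared error through fourth moments is a standard device for exact samples \cite{RMB}, \cite{SPU}, \cite{Fuk}.

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
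\item[(a)] $Q=2(n+2)\lambda^2J+(T+1)n(n+2)$.
\item[(b)] $Q\sum_{t=1}^{T+1}\E\frac{1-k_t^2}{1+k_t^2}\ge(T+1)^2n^2$.
\item[(c)] $nT\le CJ$ and $Q\le CnJ$.
\item[(d)] If $\gamma=(1-\lambda)+(1-\kappa_0)+p(1-\kappa_1)$ and $\gamma T\ge1$, then $n^2T\le3\gamma Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply \eqref{eq:four} to $W_{t+1}=k_tW_t+Z_{t+1}$ and sum. The same computation with second moments gives $\sum_{t\le T+1}\E(1-k_t^2)|W_t|^2=(T+1)n$. Part (b) follows by the Cauchy--Schwarz inequality.

By Lemma~\ref{lem:anderson} and the Chernoff bound, $\Prob(|W_t|^2\le n/100)\le(e/100)^{n/2}\le1/4$. In expectation at least half of the slots are silent, so at least a quarter have $|V_t|^2\ge n/400$. With (a), this proves (c).

Since $\frac{1-k^2}{1+k^2}\le2(1-k)$, the sum in (b) is at most $2\gamma T+1$. This proves (d).
\end{proof}

\subsection{A perturbation bound}
Keep the same actions and noises, and consider the perturbed process
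\begin{equation}\label{eq:pert}
W_1'=W_1,\qquad V_t'=\kappa_{U_t}W_t'+\alpha_t+\xi_t,\qquad W_{t+1}'=\lambda V_t'+Z_{t+1}.
\end{equation}
Here $W,W',U,\alpha$ are adapted to a filtration $(\F_t)$, $\alpha_t$ is a non-negative multiple of $W_t'$, $\E[\xi_t\mid\F_t]=0$, and $Z_{t+1}$ is independent of $(\F_t,\xi_t)$. All fourth moments are assumed finite. In our applications this follows by induction on $t$. Let $Q'=\|W'\|^4$ and $J'=\sum_{t\le T}\E|V_t'|^2$.

\begin{lemma}\label{lem:pert}
Suppose that there are adapted $r_t\ge0$ and $s_t\in[0,1-\kappa_{U_t}]$, and a number $\eta\in[0,\eta_0]$, such that
\begin{gather*}
|\alpha_t|\le s_tr_t,\qquad \E[|\xi_t|^2\mid\F_t]\le s_tr_t^2+\eta^4n,\\
\sum_{t\le T}\E\bigl(s_tr_t^4+|\xi_t|^4\bigr)\le\eta^4(Q+Q').
\end{gather*}
Then $J'\le(1+C\eta)J$ and $n\sum_{t\le T+1}\E|W_t'|^2\le Q'\le2Q$.
\end{lemma}
\begin{proof}
By Jensen's inequality and the direction of $\alpha_t$, we have $\E|\lambda V_t'|^4\ge\E\,k_t^4|W_t'|^4$. Summing \eqref{eq:four} therefore gives
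\begin{equation}\label{eq:Qprime}
Q'\ge2(n+2)\lambda^2J'+(T+1)n(n+2)\ge n\sum_{t\le T+1}\E|W_t'|^2 .
\end{equation}
Likewise $Q\ge n\sum_{t\le T+1}\E|W_t|^2$.

Let $\Delta=W'-W$ and $y_t=k_t\Delta_t+\lambda\alpha_t$, so that $\Delta_{t+1}=y_t+\lambda\xi_t$. Since $k_t+s_t\le1$, convexity gives
\[
|y_t|^j\le k_t|\Delta_t|^j+s_tr_t^j,\qquad j=2,4.
\]
For a vector $y$ and a random vector $\xi$ of mean zero, expanding the fourth power gives $\E|y+\xi|^4\le|y|^4+8|y|^2\E|\xi|^2+3\E|\xi|^4$. Also,
\[
8|y_t|^2s_tr_t^2\le8s_t|\Delta_t|^2r_t^2+8s_tr_t^4\le\tfrac12(1-k_t)|\Delta_t|^4+40s_tr_t^4 .
\]
Combining these bounds,
\[
\E|\Delta_{t+1}|^4\le\E\Bigl[\tfrac12(1+k_t)|\Delta_t|^4+41s_tr_t^4+3|\xi_t|^4+8\eta^4n|y_t|^2\Bigr].
\]
Moreover, $\E|y_t|^2\le\E|\Delta_{t+1}|^2\le2\E|W_{t+1}|^2+2\E|W_{t+1}'|^2$. Sum over $t$, and use $\Delta_1=0$, \eqref{eq:Qprime} and $1-k^4\le4(1-k)$. The result is
\[
\|\Delta\|^4\le C\eta^4(Q+Q').
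\]
Thus $\|W'\|\le\|W\|+C\eta(\|W\|+\|W'\|)$. For small $\eta_0$ we obtain $Q'\le(1+C\eta)Q\le2Q$.

If $\lambda\ge1/2$, then \eqref{eq:Qprime} and Lemma~\ref{lem:moments} give $2(n+2)\lambda^2(J'-J)\le Q'-Q\le C\eta nJ$, as required.

If $\lambda<1/2$, then $1-k_t^4\ge1/2$ and $J\le4nT/3$, so $Q\le Cn^2T$. Since $V_t'-V_t=\kappa_{U_t}\Delta_t+\alpha_t+\xi_t$, we get $\sum_t\E|V_t'-V_t|^4\le C\eta^4n^2T$. The Cauchy--Schwarz inequality gives $\sum_t\E|V_t'-V_t|^2\le C\eta^2nT\le C\eta^2J$, and Minkowski's inequality completes the proof.
\end{proof}

\subsection{Simulating the controller}\label{app:sim}
Let $|y|\le|y'|$ and $\zeta\sim\mathcal N(0,\sigma^2I)$. After observing $\zeta$, one can generate $\zeta'\sim\mathcal N(0,\sigma^2I)$ with $|y+\zeta|\le|y'+\zeta'|$. To do so, take $|y'+\zeta'|$ at the same quantile of its distribution as $|y+\zeta|$, and draw the direction of $y'+\zeta'$ from its conditional law. Lemma~\ref{lem:anderson} gives the inequality. We call this \emph{drawing $\zeta'$ above $\zeta$}.

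In Appendices~\ref{app:two} and~\ref{app:three}, an agent operates an actual system while simulating an optimal policy of Problem~\ref{prob:central}, together with a process of the form \eqref{eq:pert}. Each simulated step occupies one or more consecutive actual slots. In one of them, the \emph{main slot}, the action $U_t$ is taken, and the harvest of that slot serves as the simulated $N_t$. The main slot is identified before its harvest is seen. Two conditions are maintained at the start of step $t$:
\begin{enumerate}
\item[(i)] the actual battery level is at least the simulated level;
\item[(ii)] the actual error before the decision has norm at most $|W_t'|$.
\end{enumerate}
Initially $W_1=W_1'$ is the actual error. Each construction ends step $t$ with an actual error of norm at most $|V_t'|$. The agent then draws the simulated $Z_{t+1}$ above the next actual noise, with $y'=\lambda V_t'$, and this restores (ii).

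Given everything that precedes them, the simulated noises and harvests have the laws required in Problem~\ref{prob:central}. Hence $J=J_T^\circ$. We let $\F_t$ describe the history up to the start of step $t$, including $W_t$, $W_t'$ and $U_t$. The actual system is continued beyond slot $T$ if necessary. Since $T$ steps occupy at least $T$ slots, their total cost bounds the actual cost at horizon $T$. We take $T$ large enough for Lemma~\ref{lem:moments}(d) to apply.

\section{Proof of Claim~\ref{cl:one}}\label{app:one}
Take an optimal policy for the factors $(1,\kappa)$, and apply its actions to the system with factors $(1,\kappa')$. The latter has the form \eqref{eq:pert}, with $\xi_t=0$ and $\alpha_t=U_t(\kappa'-\kappa)W_t'$. Put $s_t=U_t(1-\kappa)$ and $r_t=\eta|W_t'|$. Since $s_t\le1-k_t^4$, we have $\sum_t\E\,s_tr_t^4\le\eta^4Q'$. Lemma~\ref{lem:pert} gives $J_T^\circ(1,\kappa')\le(1+C\eta)J_T^\circ(1,\kappa)$. \qed

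\section{Proof of Claim~\ref{cl:two}}\label{app:two}
The actual system is Problem~\ref{prob:central} with factors $(1,\kappa)$. The simulated system has $\kappa_0=1-\theta$ and $\kappa_1=\kappa_0\kappa$. We replace its steady contraction by occasional extra transmissions.

\textbf{Step 1: The construction.} Each step begins with its main slot. With probability $\epsilon p$, independently of the past, a pause follows. The pause runs until one of its slots has a positive harvest, and then for one more slot. It contains exactly one transmission. This is made in its first slot if the battery is then non-empty, and in its last slot otherwise. In both cases the battery is no lower after the pause than before it, so (i) is maintained.

The length $L$ of a pause is one plus a geometric variable with parameter $p'\ge p/2$. With $\bar L=\min\{L,1/(1-\lambda)\}$ and $\tau=\min\{1/p,1/(1-\lambda)\}$,
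\begin{equation}\label{eq:pause}
\E L\le3/p,\qquad \E\bar L^2\le\E L\bar L\le C\tau/p .
\end{equation}
Here $1/0=\infty$. Since $\gamma\le1-\lambda+2p\le3/\tau$, Lemma~\ref{lem:moments}(d) gives $n^2T\tau\le9Q$.

Let $v$ be the actual error after the main slot, so that $|v|\le\kappa^{U_t}|W_t'|$. Given $L$ and the position of the transmission, the error at the end of a pause is $\kappa\lambda^Lv+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ and $\sigma^2\le\bar L$. If there is a pause, let $\rho_t=1-\epsilon(1-\kappa)\ge\kappa$, and draw $\omega_t$ above $\zeta$ with $y'=\rho_t\kappa^{U_t}W_t'$. Otherwise let $\rho_t=1$ and $\omega_t=0$. At the end of the step, the actual error has norm at most that of
\[
V_t'=\rho_t\kappa^{U_t}W_t'+\omega_t .
\]

\textbf{Step 2: The perturbation.} We have $\E\rho_t=1-\theta$ and $\E(\rho_t-\kappa_0)^4\le\E(\rho_t-\kappa_0)^2\le\epsilon\theta$. So \eqref{eq:pert} holds with $\alpha_t=0$ and $\xi_t=(\rho_t-\kappa_0)\kappa^{U_t}W_t'+\omega_t$. By \eqref{eq:pause},
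\begin{align*}
\E[|\xi_t|^2\mid\F_t]&\le\epsilon\theta|W_t'|^2+3\epsilon n,\\
\E[|\xi_t|^4\mid\F_t]&\le8\epsilon\theta|W_t'|^4+C\epsilon n^2\tau .
\end{align*}
Take $s_t=\theta$ and $r_t=\sqrt\epsilon\,|W_t'|$. Since $\theta\le1-k_t^4$ and $n^2T\tau\le9Q$, Lemma~\ref{lem:pert} applies with $\eta=C\epsilon^{1/4}$.

\textbf{Step 3: The cost.} By Jensen's inequality, the main slots cost at most
\[
\sum_t\E\,\kappa^{2U_t}|W_t'|^2\le\kappa_0^{-2}J'\le(1+C\epsilon^{1/4})J .
\]
Each slot of a pause has conditional expected cost at most $|W_t'|^2+n\bar L$. By \eqref{eq:pause}, all pauses together cost at most
\[
C\epsilon\Bigl(\sum_t\E|W_t'|^2+nT\tau\Bigr)\le C\epsilon Q/n\le C\epsilon J .
\]
Adding the two bounds and letting $T\to\infty$ proves the claim. \qed

\section{Proof of Claim~\ref{cl:three}}\label{app:three}
Define
\[
\kappa=(b^9p/M)^{1/n},\quad s=1-\kappa,\quad \tau=\frac1{ps},\quad \delta=b^{-2},\quad h=\delta\sqrt{n\tau}.
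\]
For large $b$ we have $\kappa<1$. Fix an optimal policy for the factors $(1,\kappa)$.

\textbf{Step 1: Sources with short memory.} Suppose that $(1-\lambda)\tau>b^2$. Then $\lambda<1$ and $\E|V_t|^2\le n/(1-\lambda^2)$, so $Q\le Cn^2T/(1-\lambda)$. Summing the second-moment recursion gives
\[
nT=(1-\lambda^2)J+\lambda^2\E|V_T|^2+(1-\kappa^2)\sum_t\E\,U_t|W_t|^2 .
\]
By the Cauchy--Schwarz inequality, the last term is at most $2\sqrt{spT\,Q}\le CnT/b$. Hence $D^\circ(1,\kappa)\ge(1-C/b)\,n/(1-\lambda^2)$. A sensor that never transmits achieves $n/(1-\lambda^2)$, and the claim follows in this case.

From now on let $(1-\lambda)\tau\le b^2$. Lemma~\ref{lem:moments}(d) then gives
\begin{equation}\label{eq:scale}
n^2T\tau\le6b^2Q .
\end{equation}

\textbf{Step 2: The codewords.} We use a random code with separate length and direction, in the spirit of \cite{Sak}. Let $a=\sqrt{1-\kappa^2}$ and $K=ah\Lambda\Theta$. Here $\Theta$ is uniform on the unit sphere, and $\Lambda$ is independent of it with $\Prob(\Lambda=j)=1/((j+1)(j+2))$ for $j\ge0$. Call $K$ \emph{good for} $x$ if $|x-K|\le\kappa|x|+sh$.

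Suppose that $\Lambda=\lfloor|x|/h\rfloor$ and $\Theta\cdot x\ge a|x|$. Since $a^2=2\kappa s+s^2$ and $0\le|x|-h\Lambda\le\min\{h,|x|\}$,
\[
|x-K|^2\le\kappa^2|x|^2+a^2(|x|-h\Lambda)^2\le(\kappa|x|+sh)^2 ,
\]
so $K$ is good for $x$. For $n\ge2$,
\[
\Prob(\Theta_1\ge a)=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\int_0^\kappa\frac{v^{n-2}}{\sqrt{1-v^2}}\,dv .
\]
The prefactor is at least $\sqrt n/C$. On $[\kappa e^{-1/n},\kappa]$ we have $v\ge e^{-b/n}$, hence $1-v^2\le2b/n$. The integral of $v^{n-2}$ over this interval is at least $(1-e^{-1})\kappa^n/n$. Therefore $\Prob(\Theta_1\ge a)\ge\kappa^n/(C\sqrt b)$. This also holds for $n=1$, where the probability is $1/2$. Since $(j+1)(j+2)\le4(1+j^2)$ and $M\kappa^n=b^9p$, for large $b$ we obtain
\begin{equation}\label{eq:good}
M\,\Prob(K\text{ is good for }x)\ge\frac{p}{\delta^4(1+|x|^2/h^2)} .
\end{equation}
The estimator is \eqref{eq:est}, with the entries for $y\neq0$ drawn as independent copies of $K$. By Remark~\ref{rem:seed}, the table can be fixed at the end.

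\textbf{Step 3: The sensor.} The sensor runs the simulation of Appendix~\ref{app:sim}. If $U_t=0$, the step is one silent slot and $V_t'=W_t'$.

If $U_t=1$, let $x$ be the actual error before the decision. In the $i$th slot from now, $i=0,1,\dots$, the sensor checks whether one of the $M$ codewords of that slot is good for $(\lambda A)^ix$. It stays silent until this first happens, at $i=d$, and then sends the index of such a codeword $K$. That slot is the main slot. Waiting does not lower the battery, so (i) is maintained.

These codewords are independent of $\F_t$ and of the noise, and $|(\lambda A)^ix|\le|W_t'|$. By \eqref{eq:good}, $\Prob(d\ge i\mid\F_t)\le e^{-i/m_t}$, where $m_t=\delta^4(1+|W_t'|^2/h^2)/p$. Writing $P_t=n\tau+|W_t'|^2$, we obtain
\begin{equation}\label{eq:delay}
\E[d\mid\F_t]\le m_t,\qquad \E[d^2\mid\F_t]\le2m_t^2,\qquad nm_t\le s\delta^2P_t .
\end{equation}

The actual error after the transmission is $y+\zeta$, where $y=(\lambda A)^dx-K$ satisfies $|y|\le\kappa|W_t'|+sh$. Given $\F_t$ and the codewords, $\zeta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\le d$. Let $\alpha_t=shW_t'/|W_t'|$, which is defined almost surely, and draw $\xi_t$ above $\zeta$ with $y'=\kappa W_t'+\alpha_t$. The actual error then has norm at most $|V_t'|$, with $V_t'$ as in \eqref{eq:pert}.

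\textbf{Step 4: The cost.} Take $s_t=sU_t$ and $r_t=\delta\sqrt{P_t}\ge h$. Then $|\alpha_t|\le s_tr_t$, and \eqref{eq:delay} gives
\[
\E[|\xi_t|^2\mid\F_t]\le s_tr_t^2,\qquad \E[|\xi_t|^4\mid\F_t]\le6s_tr_t^4 .
\]
By \eqref{eq:scale},
\[
\Sigma:=\sum_t\E\,s_tP_t^2\le2spTn^2\tau^2+2Q'\le12b^2(Q+Q').
\]
Thus $\sum_t\E(s_tr_t^4+|\xi_t|^4)\le7\delta^4\Sigma\le b^{-4}(Q+Q')$ for large $b$. Lemma~\ref{lem:pert} applies with $\eta=1/b$, so the main slots cost at most $(1+C/b)J$.

The $i$th waiting slot has conditional expected cost at most $|W_t'|^2+ni$. By \eqref{eq:delay}, the waiting slots of step $t$ cost at most
\[
U_t\bigl(m_t|W_t'|^2+nm_t^2\bigr)\le2\delta^2s_tP_t^2/n
\]
in conditional expectation. Their total is at most $2\delta^2\Sigma/n\le Cb^{-2}Q/n\le Cb^{-2}J$. Hence $J_T\le(1+C/b)J_T^\circ(1,\kappa)$ for all large $T$. \qed

\section{Proof of Theorem~\ref{thm:coth}}\label{app:coth}
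Let $\kappa=e^{-b/n}$, so that $(1+\kappa^2)/(1-\kappa^2)=\coth(b/n)$. By Theorem~\ref{thm:main}, it suffices to estimate $D^\circ(1,\kappa)$.

\textbf{Step 1: Lower bound.} The sum in Lemma~\ref{lem:moments}(b) is at most $1+pT\tanh(b/n)$. With part (a) of that lemma, this gives
\begin{equation}\label{eq:cothlower}
D^\circ(1,\kappa)\ge D^*-n/2\ge(1-3p)D^* .
\end{equation}

\textbf{Step 2: Cyclic policies.} By monotonicity in $B$, it is enough to prove the upper bound for finite $B$. The controller first transmits as soon as it can, which has finite expected cost. After each transmission it waits $\nu$ slots and transmits again. If the battery is empty at that time, we call the cycle \emph{starved}, and the controller waits for energy. This takes a geometric time with parameter at least $p/2$. The waits $\nu$ will be i.i.d.\ and independent of the harvest, with
\begin{equation}\label{eq:nu}
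\E\nu\ge1/p,\qquad \E\nu^2\le C/p^2 .
\end{equation}
The harvest $S$ over these $\nu$ slots then satisfies $\E S\ge1$ and $\E S^2\le C$.

Suppose that $B-1-y$ units are left just after a transmission, and let $y'$ be the next such deficit. If the cycle is not starved, then $y'=(y+1-S)^+$. If it is starved, then $y+1-S=B$ and $y'\le B-1$. Hence
\[
\E[y'^2\mid y]\le y^2+C-B\,\Prob(\text{starved}\mid y).
\]
Let $j_T$ be the first index $j$ with $\nu_1+\dots+\nu_j\ge T$. It is a bounded stopping time, and the first $j_T$ cycles cover the horizon. By the elementary renewal theorem, $\E j_T/T\to1/\E\nu\le p$. By optional stopping, the expected number of starved cycles among them is at most $C\,\E j_T/B+B$.

\textbf{Step 3: The case $n\ge b/\ln b$.} Take $\nu=\lceil1/p\rceil$. The times $L_j$ between transmissions are then independent of the source. Given these times, the mean-square error $i$ slots into cycle $j$ is $n(i+\sum_{l<j}\kappa^{2(j-l)}L_l)$. Using $L_lL_j\le(L_l^2+L_j^2)/2$, the total cost is at most
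\[
n\sum_j\Bigl(\frac{L_j^2}2+\sum_{l<j}\kappa^{2(j-l)}L_lL_j\Bigr)\le\frac n2\coth(b/n)\sum_jL_j^2 .
\]
A starved cycle adds at most $C/p^2$ to the conditional mean of $L_j^2$. By Step 2,
\[
D^\circ(1,\kappa)\le\frac n{2p}\coth(b/n)\,(1+p+C/B)=D^*(1+2/n)(1+p+C/B).
\]
Since $2/n\le2\ln b/b$, this is the required bound.

\textbf{Step 4: The case $n<b/\ln b$.} Here $\kappa<1/b$, so Claim~\ref{cl:one} gives $D^\circ(1,\kappa)\le(1+C/b)D^\circ(1,0)$. It remains to show that, for every $n$,
\begin{equation}\label{eq:threshold}
D^\circ(1,0)\le\frac{n^2}{2(n+2)p}\bigl(1+Cp^{1/4}+CB^{-1/2}\bigr).
\end{equation}
Let $\Xi_i$ be the sum of the first $i$ noise vectors after a transmission, and let $\nu$ be the first $i$ with $|\Xi_i|^2\ge n/p$. By Lemma~\ref{lem:anderson}, each block of $\lceil1/p\rceil$ slots ends the wait with conditional probability at least $\Prob(|Z_1|^2\ge n)\ge1/C$. Hence $\E\nu^2\le C/p^2$. Wald's identity gives $n\E\nu=\E|\Xi_\nu|^2\ge n/p$, so \eqref{eq:nu} holds.

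The fourth moment of the last increment is at most $n(n+2)\E\nu\le Cn^2/p$. By Minkowski's inequality,
\[
\E|\Xi_\nu|^4\le(n/p)^2(1+Cp^{1/4}).
\]
Optional stopping in \eqref{eq:four}, with $|\Xi_{\min\{i,\nu\}}|\le|\Xi_\nu|$, gives
\[
\E\sum_{i<\nu}|\Xi_i|^2\le\frac{\E|\Xi_\nu|^4}{2(n+2)} .
\]
A starved cycle has an additional conditional expected cost of at most $C(|\Xi_\nu|^2/p+n/p^2)\le C|\Xi_\nu|^2/p$. By Step 2, Wald's identity and the Cauchy--Schwarz inequality, these additions total at most $CB^{-1/2}np^{-2}\,\E j_T+o(T)$ over the first $j_T$ cycles. Adding the costs of the waits and dividing by $T$ proves \eqref{eq:threshold}. Since $\coth(b/n)\ge1$, the theorem follows. \qed

\end{document}
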